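# A Short Consistency Proof for Online F-Measure Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The F-measure of a sequence of binary predictions is a ratio of two counts, so it cannot be optimized one prediction at a time. Busa-Fekete, Szörényi, Dembczyński and Hüllermeier showed that it can nevertheless be maximized online, by thresholding posterior estimates at half the score achieved so far. They analyze this rule as a stochastic approximation scheme with random step sizes. In this paper, we give a short, self-contained proof of their theorem that uses only the law of large numbers and one inequality for a limit superior. Under the same assumptions, it yields almost sure convergence in place of convergence in probability. Moreover, it bounds the loss caused by biased posterior estimates.

## 1 Introduction

When positive examples are rare, binary predictions are commonly assessed by the F-measure. For labels $y_1,\dots,y_t$ and predictions $\widehat y_1,\dots,\widehat y_t$ in $\{0,1\}$, it equals

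$$F_{(t)}=\frac{2a_t}{b_t},\qquad\text{where}\quad a_t=\sum_{i=1}^t y_i\widehat y_i,\qquad b_t=\sum_{i=1}^t y_i+\sum_{i=1}^t\widehat y_i\ . \tag{1}$$

An online learner sees an instance $\boldsymbol x_t$ in round $t$, commits to a prediction $\widehat y_t$, and only then receives the label $y_t$. For this problem, Busa-Fekete et al. [1] introduced the Online F-measure Optimizer (OFO). Their main theorem says that the threshold and the score of OFO converge in probability to the optimal values, provided that the $L_1$ error of the posterior estimates decays polynomially.

The proof in [1] adapts the analysis of Robbins and Monro [10] to the successive changes of the threshold. Much of the effort goes into the step sizes $1/b_t$, which are random and correlated with the steps they multiply. Later work has produced convergence rates for other algorithms or other metrics [5, 6, 13], but we know of no simpler proof for OFO itself.

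We give a proof in which step sizes never appear. We measure the counts in (1) against the *fixed* optimal threshold $\tau^*$. The quantity $\tau^*b_t-a_t$ is a plain sum, to which the law of large numbers applies. This shows, first, that the threshold cannot exceed $\tau^*$ in the limit. It shows, second, that the largest asymptotic shortfall $\delta$ of the threshold satisfies $\delta\le\delta/(1+\pi_1)$, where $\pi_1$ is the probability of a positive label. Hence $\delta=0$.

## 2 Formal Setting

We adopt the setting of [1]. The examples $(\boldsymbol x_1,y_1),(\boldsymbol x_2,y_2),\dots$ are independent copies of a pair $(X,Y)$ with values in $\mathcal X\times\{0,1\}$. Let $\mu$ be the law of $X$, let $\eta(\boldsymbol x)=\mathbf P(Y=1\mid X=\boldsymbol x)$, and let $\pi_1=\mathbf P(Y=1)$. As is implicit in [1], we assume $\pi_1>0$. We write $u_+=\max(u,0)$ and $\|g\|_1=\int|g|\,\mathrm d\mu$, and denote indicators by $[\![\cdot]\!]$. All functions are assumed measurable.

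The population F-measure of a classifier $f:\mathcal X\to\{0,1\}$ is

$$F(f)=\frac{2\,\mathbf E[\eta(X)f(X)]}{\pi_1+\mathbf E[f(X)]}\ .$$

For the classifier $f(\boldsymbol x)=[\![\eta(\boldsymbol x)\ge\tau]\!]$, we abbreviate this value by $F(\tau)$.

## 3 The Optimal Threshold on a Population Level

The following description of the optimum is known [12, 14], and is an instance of Dinkelbach's treatment of ratio objectives [4]. We include its proof for completeness.

**Proposition 1.** *There is exactly one $\tau^*\in[0,1]$ such that*

$$\mathbf E\big[(\eta(X)-\tau^*)_+\big]=\tau^*\pi_1\ , \tag{2}$$

*and it satisfies $\max_f F(f)=F(\tau^*)=2\tau^*$.*

*Proof.* The function $\tau\mapsto\mathbf E[(\eta(X)-\tau)_+]-\tau\pi_1$ is continuous and decreases strictly from $\pi_1$ to $-\pi_1$ on $[0,1]$, so it has a unique root. By (2), every classifier $f$ satisfies

$$\tau^*\big(\pi_1+\mathbf E[f(X)]\big)-\mathbf E[\eta(X)f(X)]=\mathbf E\big[(\eta(X)-\tau^*)_+-(\eta(X)-\tau^*)f(X)\big]\ge0\ ,$$

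with equality for $f=[\![\eta\ge\tau^*]\!]$. $\square$

Other thresholds may attain the same score. As in the analysis of [1], *the* optimal threshold means the solution of (2).

## 4 The Algorithm

OFO receives posterior estimates $g_0,g_1,\ldots:\mathcal X\to[0,1]$ from an external online learner. Starting from $\tau_0=0$, it proceeds as follows in round $t\ge1$:

1. observe $\boldsymbol x_t$ and predict $\widehat y_t=[\![g_{t-1}(\boldsymbol x_t)\ge\tau_{t-1}]\!]$,
2. observe $y_t$ and set $\tau_t=a_t/b_t=F_{(t)}/2$,
3. pass $(\boldsymbol x_t,y_t)$ to the learner and obtain $g_t$.

Since $\widehat y_1=1$, we have $b_t\ge1$, so the thresholds are well defined. Let $\mathcal F_t$ be the $\sigma$-algebra generated by the first $t$ examples and by $g_0,\dots,g_t$. The learner has no access to future data, so $(\boldsymbol x_t,y_t)$ is independent of $\mathcal F_{t-1}$.

## 5 Consistency

In this section, we prove the two consistency results of [1] (Theorems 3 and 5 there), with almost sure convergence in both. The first concerns known posteriors, and the second estimated ones.

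**Theorem 2.** *If OFO is run with $g_t=\eta$ for all $t$, then $\tau_t\to\tau^*$ and $F_{(t)}\to F(\tau^*)$ almost surely.*

**Theorem 3.** *If $\mathbf E\|\eta-g_t\|_1=\mathcal O(t^{-\lambda})$ for some $\lambda>0$, then $\tau_t\to\tau^*$ and $F_{(t)}\to F(\tau^*)$ almost surely, and hence in probability.*

Theorem 2 is a special case of Theorem 3, so one proof suffices. Its only probabilistic tool is the following textbook law of large numbers, which is proved in a few lines in Appendix A.

**Lemma 4.** *Let $z_1,z_2,\dots$ be uniformly bounded random variables. Suppose that (a) they are martingale differences, or (b) $\mathbf E|z_i|=\mathcal O(i^{-\lambda})$ for some $\lambda>0$. Then $\sum_{i=1}^t z_i=o(t)$ almost surely.*

*Proof of Theorem 3.* Since $F_{(t)}=2\tau_t$ and $F(\tau^*)=2\tau^*$, it is enough to show that $\tau_t\to\tau^*$. Put

$$p_i=\eta(\boldsymbol x_i),\qquad e_i=|g_{i-1}(\boldsymbol x_i)-p_i|,\qquad r_i=(p_i-\tau^*)_+-(p_i-\tau^*)\,\widehat y_i\ \ge0\ .$$

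Thus $e_i$ is the estimation error in round $i$, and $r_i$ is the cost of deviating from the optimal prediction $[\![p_i\ge\tau^*]\!]$.

**Step 1: Averaging.** Expanding the definitions gives

$$\tau^*(y_i+\widehat y_i)-y_i\widehat y_i=r_i-z_i,\qquad\text{where}\quad z_i=(y_i-p_i)\,\widehat y_i+\big[(p_i-\tau^*)_+-\tau^*y_i\big]\ .$$

The first term of $z_i$ has mean zero given $\mathcal F_{i-1}$ and $\boldsymbol x_i$, which together determine $\widehat y_i$. The bracket is independent of $\mathcal F_{i-1}$ and has mean zero by (2). So Lemma 4(a) applies to $z_i$, as it does to $y_i-\pi_1$. Summing over $i$, we obtain almost surely

$$b_t(\tau^*-\tau_t)=\sum_{i=1}^t r_i+o(t)\qquad\text{and}\qquad b_t\ge\sum_{i=1}^t y_i=\pi_1t+o(t)\ . \tag{3}$$

Also, $\mathbf E[e_i]=\mathbf E\|\eta-g_{i-1}\|_1$, so Lemma 4(b) gives $\sum_{i=1}^te_i=o(t)$ almost surely. Fix an outcome for which all these relations hold. The rest of the proof is deterministic.

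**Step 2: The threshold does not end up too high.** Since $r_i\ge0$, (3) implies $\limsup_t\tau_t\le\tau^*$. Therefore

$$\delta=\limsup_{t\to\infty}\,(\tau^*-\tau_t)$$

lies in $[0,1]$, and the distance $\epsilon_i$ from $\tau_{i-1}$ to the interval $[\tau^*-\delta,\tau^*]$ tends to zero. It remains to show that $\delta=0$.

**Step 3: The threshold does not end up too low.** In each round there are two cases:

- If $\widehat y_i=1$, then $p_i\ge\tau_{i-1}-e_i$, so $r_i=(\tau^*-p_i)_+\le\delta+e_i+\epsilon_i$.
- If $\widehat y_i=0$, then $p_i\le\tau_{i-1}+e_i$, so $r_i=(p_i-\tau^*)_+\le e_i+\epsilon_i$.

Inserting these bounds into (3) yields

$$b_t(\tau^*-\tau_t)\le\delta\sum_{i=1}^t\widehat y_i+\sum_{i=1}^te_i+o(t)\ . \tag{4}$$

Divide by $b_t$. Since $\sum_{i\le t}e_i=o(t)$ and $\sum_{i\le t}\widehat y_i\le t$, we get

$$\tau^*-\tau_t\ \le\ \delta\,\frac{\sum_{i\le t}\widehat y_i}{\sum_{i\le t}\widehat y_i+\sum_{i\le t}y_i}+o(1)\ \le\ \delta\,\frac{t}{t+\sum_{i\le t}y_i}+o(1)\ .$$

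Taking the limit superior gives $\delta\le\delta/(1+\pi_1)$. Hence $\delta=0$. $\square$

The assumption on the learner was used only to discard $\sum_i e_i$ from (4). Keeping this term gives an answer to the question, posed at the end of [1], of what happens when $g_t$ does not converge to $\eta$.

**Corollary 5.** *For an arbitrary online learner, let $\bar e=\limsup_t\frac1t\sum_{i=1}^t\|\eta-g_{i-1}\|_1$. Then, almost surely,*

$$F(\tau^*)-\frac{2\bar e}{\pi_1}\ \le\ \liminf_{t\to\infty}F_{(t)}\ \le\ \limsup_{t\to\infty}F_{(t)}\ \le\ F(\tau^*)\ .$$

*Proof.* The upper bound is Step 2. Lemma 4(a), applied to $e_i-\|\eta-g_{i-1}\|_1$, shows that $\bar e=\limsup_t\frac1t\sum_{i\le t}e_i$ almost surely. Rewrite (4) as

$$\delta\sum_{i=1}^ty_i\le\sum_{i=1}^te_i+b_t\big(\delta-(\tau^*-\tau_t)\big)+o(t)\ .$$

Divide by $t$ and pass to a subsequence along which $\tau^*-\tau_t\to\delta$. Since $b_t\le2t$, this gives $\delta\pi_1\le\bar e$. Finally, $\liminf_tF_{(t)}=F(\tau^*)-2\delta$. $\square$

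## 6 Discussion

*Comparison with stochastic approximation:* The proof in [1] tracks $\mathbf E[(\tau_t-\tau^*)^2]$ from round to round. In the numbering of that paper, it needs

- a recursion for the thresholds (Proposition 2),
- two decompositions that separate the step size from the step (Lemmas 7 and 11),
- a Chernoff estimate of $\mathbf E[1/b_t^2]$ (Lemma 8),
- bounds on the slope of the mean update (Proposition 9),
- a Cauchy–Schwarz estimate that separates the step size from the estimation error,
- the summability argument of Robbins and Monro [10].

One could replace the last item by the Robbins–Siegmund theorem [11]. That would bring in supermartingale convergence, and the drift inequality with its random step sizes would still have to be verified. Our proof uses none of the listed items and no martingale convergence theorem. Apart from Proposition 1, what it shares with [1] is the usual plug-in observation behind the two cases of Step 3: if an estimate and the true posterior lie on different sides of a threshold, then the posterior is within the estimation error of that threshold (see [3, Theorem 2.2] and [1, Lemma 10]).

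*Other online methods for non-decomposable measures:* Zhang et al. [13] learn the optimal threshold at a rate $\widetilde{\mathcal O}(t^{-1/2})$ with a different update, based on a strongly convex objective. Kotłowski et al. [5] study a general algorithm that contains OFO as a special case, but their regret bound requires a concave metric, which the F-measure is not. Kotłowski, Wydmuch and Dembczyński [6] cover linear-fractional metrics, including the F-measure, by replacing the running score with a Robbins–Monro iterate whose step sizes are prescribed. These papers give finite-time bounds, which we do not. Their theorems do not cover the F-measure achieved by OFO.

*Optimization of reward rates:* Using the ratio achieved so far as a decision parameter is an older idea. McNamara [7] proved that such a policy converges to the optimal reward rate of a Markov renewal process. We have not compared the details of his proof with ours, and claim no priority for the method in that setting. Neely [8] considered a rule of this kind for constrained renewal systems and showed that it is near-optimal if it converges.

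The closest precedent we know for (3) and (4) is in Neely [9, Lemmas 3 and 4]. He observes that a ratio of expected totals cannot exceed the optimum, and bounds its shortfall by the accumulated errors of the decision parameter. He then controls those errors by a separate Robbins–Monro analysis. In OFO, the parameter *is* the ratio, so a pathwise bound of this type bounds the shortfall in terms of itself. The resulting factor is less than one, because a low threshold is charged only for predicted positives, whereas $b_t$ also counts the positive labels.

## 7 Conclusion and Future Work

We derived the consistency of OFO from the law of large numbers and the inequality $\delta\le\delta/(1+\pi_1)$. The argument treats known and estimated posteriors together, gives almost sure convergence, and shows that a persistent $L_1$ error $\bar e$ costs at most $2\bar e/\pi_1$ in F-measure. Natural next steps are to turn (4) into a finite-time bound, and to determine which other linear-fractional metrics admit the same argument.

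## A Proof of Lemma 4

We use the classical method of subsequences (see [2, Section 5.1]). Let $|z_i|\le C$ and $S_t=\sum_{i=1}^tz_i$. In both cases, $\mathbf E|S_t|=\mathcal O(t^{1-\gamma})$ for some $\gamma>0$. In case (a), orthogonality gives $\mathbf E[S_t^2]\le C^2t$, so $\gamma=1/2$ works. In case (b), the triangle inequality shows that $\gamma=\min(\lambda,1/2)$ works.

Fix an integer $m>1/\gamma$. The series $\sum_k|S_{k^m}|/k^m$ has finite expectation, so its terms tend to zero almost surely. For $k^m\le t<(k+1)^m$, we then have

$$\frac{|S_t|}{t}\le\frac{|S_{k^m}|}{k^m}+C\,\frac{(k+1)^m-k^m}{k^m}\longrightarrow0\ .\qquad\square$$
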